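# Automatic Stability of the Dyson Equation for Linearizations and Test Error of Random Features with Correlated Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latourelle-Vigeant and Paquette proved a global anisotropic law for pseudo-resolvents of correlated linearizations, assuming stability of the Dyson equation and an approximate Stein identity. We prove the law without either assumption for $\ell\times\ell$ linearizations built from Lipschitz functions of $k$-dimensional blocks of a Gaussian vector with bounded covariance. No independence, decay of correlations or flatness is needed. The error is $O(k^{1/4}\ell^{-1/2})$, and both this rate and the range $k=o(\ell^2)$ are sharp. Stability follows from a dimension-free test that involves only the mean and covariance. As an application, we obtain a deterministic equivalent for the test error of random features ridge regression on fixed data when the neurons are correlated, with error $O(n^{-1/2})$ in the proportional regime.

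## 1. Introduction

Exact formulas for the test error of random features regression usually rest on independence, either of the samples or of the neurons. Once the training and test sets are fixed, only the neurons can supply it. Shared weights, symmetric weight matrices and correlated initializations remove this independence too. The feature matrix is then non-Gaussian, with dependent rows and dependent columns.

Linearization is a natural approach to such models. One writes the quantity of interest as a block of a pseudo-resolvent $(L-z\Lambda)^{-1}$ and approximates it by the solution of a Dyson equation. Latourelle-Vigeant and Paquette [1] developed this approach for correlated linearizations. Besides boundedness and Lipschitz conditions, their global law [1, Theorem 2.2] assumes that:

- the Dyson equation is stable when its regularization is removed;
- the covariance superoperator is close to a reduced one;
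- $L$ asymptotically satisfies a matrix Stein identity.

They verify these assumptions for independent neurons, by an argument specific to that model, and obtain the test error in [1, Theorem 2.3]. They ask for a more direct stability condition.

### 1.1. Main Contributions

Theorem 2.1 gives a dimension-free stability test for arbitrary linearizations. It allows the stability assumption to be deleted from [1, Theorem 2.2] whenever the expected lower-right block has bounded inverse (Corollary 2.2).

Theorem 2.3 is our main result. It proves the global law for a large class of dependent nonlinear designs, with none of the three assumptions above and with no bound on $\mathbb EL$. Its rate is sharp (Proposition 2.4).

Theorem 2.5 extends [1, Theorem 2.3] to neurons with an arbitrary correlation pattern of bounded operator norm, and gives a rate.

### 1.2. Notation

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Linear maps on matrices carry the norm induced by $\|\cdot\|$. We write $\Im Y=(Y-Y^*)/2i$ and $\mathring Y=Y-\mathbb EY$. Unless stated otherwise, $c,C>0$ depend only on the parameter $\lambda\ge1$ in the hypotheses.

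### 1.3. Organization

Section 2 states the results and Section 3 compares them with earlier work. Sections 4–6 prove stability, the global law and the test error formula. Appendix A lists the known facts (P1)–(P6) that we use. Appendix B proves sharpness.

## 2. Main Results

### 2.1. Stability of the Dyson Equation

Let $L$ be a Hermitian $\ell\times\ell$ random matrix with square-integrable entries. Let $\Lambda$ be an orthogonal projection and let $\Im z\ge0$. We use the full superoperator $\mathcal S(Y)=\mathbb E[\mathring LY\mathring L]$ and the Dyson equation
$$(\mathbb EL-\mathcal S(M)-z\Lambda)M=I.\tag{2.1}$$
For $\tau>0$, let $M^{(\tau)}$ be the unique solution with positive definite imaginary part when $z\Lambda$ is replaced by $z\Lambda+i\tau I$.

Choose Hermitian matrices $C_i$ such that $\sum_ig_iC_i$, with $g_i$ independent standard Gaussians, has the same covariance as $L$. The *free model* of $L$ is
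$$\mathbf L=\mathbb EL\otimes1+\sum_iC_i\otimes(l_i+l_i^*),$$
where the $l_i$ are creation operators on the full Fock space, so that $l_i^*l_j=\delta_{ij}$. We identify a matrix $Y$ with $Y\otimes 1$ and write $\mathcal E$ for the matrix-valued vacuum expectation.

Finally, define the Hermitization
$$L^z=\begin{bmatrix}0&L-z\Lambda\\ L-\bar z\Lambda&0\end{bmatrix},$$
and let $N(\eta)=\mathcal E(\mathbf L^z-i\eta)^{-1}$. By (P1), this is the solution of the ordinary Dyson equation of $L^z$ at $i\eta$.

**Theorem 2.1 (Stability test).** *Let $s\ge\|\mathcal S(I)\|$.*

*(a) Let $K>0$ and $\kappa=8\sqrt K(1+sK)^{5/2}$. If $\|\Im N(\eta)\|\le K\eta$ for a single $\eta\in(0,1/\kappa]$, then*
$$\|(\mathbf L-z\Lambda)^{-1}\|\le\kappa.\tag{2.2}$$

*(b) Suppose that (2.2) holds for some $\kappa$. Then $\|\Im N(\eta)\|\le\kappa^2\eta$ for all $\eta>0$. The matrix $M=M^{(0)}:=\mathcal E(\mathbf L-z\Lambda)^{-1}$ solves (2.1), and for all $\tau\ge0$,*
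$$\|M^{(\tau)}\|\le\kappa,\qquad\|M^{(\tau)}-M\|\le\kappa^2\tau,\qquad\|\mathcal L_\tau^{-1}\|\le1+s\kappa^2,$$
*where $\mathcal L_\tau(Y)=Y-M^{(\tau)}\mathcal S(Y)M^{(\tau)}$ is the stability operator.*

In [1], $\Im z>0$, $\Lambda=\mathrm{diag}(I,0)$, and the lower-right block of $L$ is called $Q$. The equation there uses a reduced superoperator $\mathcal S_{\rm r}$, for which $\mathcal S_{\rm r}(Y)_{22}$ depends only on $Y_{11}$. Denote its solutions by $M_{\rm r}^{(\tau)}$ and $M_{\rm r}$. The hypotheses of [1, Theorem 2.2] include
$$\|\mathbb EL\|+\|\mathcal S_{\rm r}\|=O(1),\qquad\|\mathcal S-\mathcal S_{\rm r}\|\to0.\tag{2.3}$$

**Corollary 2.2.** *In the setting of [1], assume (2.3) and $\|(\mathbb EQ)^{-1}\|=O(1)$. For each $z$ with $\Im z>0$ there is $C_z$ such that, for all large $\ell$ and all $\tau>0$,*
$$\|M_{\rm r}^{(\tau)}-M_{\rm r}\|\le C_z(\tau+\|\mathcal S-\mathcal S_{\rm r}\|).$$
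*Thus the stability condition (C2) of [1] holds automatically.*

### 2.2. Assumptions

**(A1) Block design.** We have
$$L=\mathbb EL+\ell^{-1/2}\mathcal A\big(\psi_1(\xi_1),\dots,\psi_q(\xi_q)\big),$$
where:

- $\xi=(\xi_1,\dots,\xi_q)$ is jointly Gaussian, each $\xi_j\sim\mathcal N(0,I_k)$, and the covariance $\Sigma$ of $\xi$ satisfies $\|\Sigma\|\le\lambda$;
- each $\psi_j:\mathbb R^k\to\mathbb R^k$ is $1$-Lipschitz with $\mathbb E\psi_j(\xi_j)=0$;
- $\mathcal A$ is a linear map from $\mathbb R^{qk}$ to Hermitian matrices with $\|\mathcal A(x)\|_F\le\lambda\|x\|$.

**(A2) Invertibility.** With probability at least $1/2$, $\|(L-z\Lambda)^{-1}\|\le\lambda$.

The following optional condition improves the rate.

**(A3) Column structure.** There are mutually orthogonal projections $\Pi_1,\dots,\Pi_q$, each of rank at most $\lambda$, such that $(I-\Pi_j)\mathcal A(x)(I-\Pi_j)=0$ whenever $x$ is supported in the $j$th block.

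The number of blocks and the mean $\mathbb EL$ are unrestricted, and $\Sigma$ may be singular. Smaller blocks can be padded with independent Gaussian inputs and zero outputs. The case $k=1$ includes entrywise functions of a correlated Gaussian field. The case $k\asymp\ell$ includes dependent nonlinear columns. Condition (A2) follows by Markov's inequality from the bound on $\mathbb E\|(L-z\Lambda)^{-1}\|^2$ assumed in [1].

### 2.3. Anisotropic Global Law

Set
$$\varepsilon=k^{1/4}\ell^{-1/2}\ \text{ in general},\qquad\varepsilon=\ell^{-1/2}+k^{1/2}\ell^{-1}\ \text{ under (A3)}.$$

**Theorem 2.3 (Global anisotropic law).** *Assume (A1), (A2) and $\varepsilon\le c$. Then (2.2) holds with $\kappa=C$. In particular, $M=\lim_{\tau\downarrow0}M^{(\tau)}$ exists and solves (2.1). For every deterministic $U$ with $\|U\|_*\le1$ and every $t\ge0$, with probability at least $1-4e^{-t^2}-e^{-c\ell}$, the matrix $L-z\Lambda$ is invertible and*
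$$\big|\operatorname{tr}U\big((L-z\Lambda)^{-1}-M\big)\big|\le C\big(\varepsilon+t\ell^{-1/2}\big).$$

By the Borel–Cantelli lemma, the left side tends to zero almost surely whenever $k=o(\ell^2)$. The theorem allows real $z$, and it allows a lower-right block with fluctuations of order one, which (2.3) excludes.

Condition (A1) is more specific than the Gaussian design of [1], where the Stein identity is a separate hypothesis. Without that hypothesis, the restriction on $k$ is necessary.

**Proposition 2.4 (Sharpness).** *Let $\ell=1+qr$ and $k=r+r^2$, with $r/\log\ell\to\infty$. There are matrices satisfying (A1) and (A2) with $\lambda=3$, $\Lambda=I$ and $z=i$ such that, with probability tending to one,*
$$\big|\big((L-i)^{-1}-M\big)_{11}\big|\ge\tfrac16k^{1/4}\ell^{-1/2}.$$

The proof of Theorem 2.3 has three steps. We first compare ordinary resolvents with those of the free model, passing through a Gaussian matrix. Applied to $L^z$ at one spectral parameter, this comparison turns (A2) into the test of Theorem 2.1. Both $L^z$ and $\mathbf L^z$ then have a gap at zero, so their inverses can be treated as smooth functions.

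### 2.4. Empirical Test Error with Correlated Neurons

Fix data $X\in\mathbb R^{n_{\rm train}\times n_0}$ and $\hat X\in\mathbb R^{n_{\rm test}\times n_0}$, with labels $y$ and $\hat y$. Let $Z$ be a random $n_0\times d$ matrix. With $\sigma$ and $\varphi$ acting entrywise, set
$$A=n^{-1/2}\sigma(X\varphi(Z)),\qquad\hat A=n^{-1/2}\sigma(\hat X\varphi(Z)),$$
$$E_{\rm test}=\|\hat y-\hat AA^\top(AA^\top+\delta I)^{-1}y\|^2 .$$
To describe the deterministic equivalent, let
$$H=\begin{bmatrix}\delta I&A\\A^\top&-I\end{bmatrix},\quad B=\begin{bmatrix}0&\hat A\end{bmatrix},\quad\tilde y=\begin{bmatrix}y\\0\end{bmatrix},\quad\mathcal S_H(Y)=\mathbb E[\mathring HY\mathring H].$$
Let $M_H$ be the real symmetric solution of
$$(\mathbb EH-\mathcal S_H(M_H))M_H=I\tag{2.4}$$
whose first diagonal block is positive definite and whose second is negative definite. Put
$$\Gamma=\big(\mathbb EB-\mathbb E[\mathring BM_H\mathring H]\big)M_H,\qquad D=\mathring B-\Gamma\mathring H,$$
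and let $Y$ solve the linear equation
$$Y=M_H\big(\mathcal S_H(Y)+\mathbb E[D^\top D]\big)M_H.\tag{2.5}$$

**Theorem 2.5.** *Assume the following.*

1. *$n_{\rm train},n_{\rm test},d\in[n/\lambda,\lambda n]$ and $\delta\in[1/\lambda,\lambda]$. The norms of $X,\hat X,y,\hat y$ and the Lipschitz constants of $\sigma,\varphi$ are at most $\lambda$.*
2. *The entries of $Z$ are jointly Gaussian, and their covariance matrix has norm at most $\lambda$. Each column of $Z$ has covariance at least $\lambda^{-1}I$.*
3. *$\|(\mathbb E\hat A)w\|\le\lambda(\|(\mathbb EA)w\|+\|w\|)$ for all $w\in\mathbb R^d$.*

*Then $M_H$ and $Y$ exist and are unique. If $n\ge C$ and $n_0\le cn^2$, then for every $t\ge0$, with probability at least $1-8e^{-t^2}-2e^{-cn}$,*
$$\Big|E_{\rm test}-\|\hat y-\Gamma\tilde y\|^2-\tilde y^\top Y\tilde y\Big|\le C\Big(\frac{1+t}{\sqrt n}+\frac{\sqrt{n_0}}n\Big).$$

#### 2.4.1. Independent Neurons

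Suppose the columns $(a_j,\hat a_j)$ are centered and i.i.d. Write $K=\mathbb Ea_1a_1^\top$, $K'=\mathbb E\hat a_1a_1^\top$ and $\hat K=\mathbb E\hat a_1\hat a_1^\top$. Then
$$\mathcal S_H(\mathrm{diag}(Y_1,Y_2))=\mathrm{diag}(\operatorname{tr}(Y_2)K,\operatorname{tr}(KY_1)I).$$
Substitution gives $M_H=\mathrm{diag}(M_1,\alpha I)$, where $M_1=(\delta I-d\alpha K)^{-1}$ and $\alpha=-(1+\operatorname{tr}KM_1)^{-1}$. It also gives $\Gamma=[-d\alpha K'M_1\ \ 0]$ and $Y=\mathrm{diag}(d\beta M_1KM_1,\beta I)$, where
$$\beta=\frac{\alpha^2\operatorname{tr}\big(\hat K+d\alpha K'M_1(I+\delta M_1)K'^\top\big)}{1-d\alpha^2\operatorname{tr}(KM_1KM_1)}.$$
This is the formula of [1, Theorem 2.3], so that theorem is a special case of Theorem 2.5.

#### 2.4.2. Correlated Neurons

Assumption 2 allows symmetric $Z$ and weights shared by boundedly many neurons. It also allows centered columns with $\operatorname{Cov}(z_i,z_j)=\rho_{ij}I$, for any correlation matrix $\rho$ of bounded norm. In this last case, let $\varphi$ be the identity and let the rows $x_a$ of $X$ be unit vectors. If $c_p$ are the normalized Hermite coefficients of $\sigma$, Mehler's formula gives
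$$\operatorname{Cov}(A_{ai},A_{bj})=\frac1n\sum_{p\ge1}c_p^2\langle x_a,x_b\rangle^p\rho_{ij}^p .$$
The covariance is explicit, but in general it is not a Kronecker product.

#### 2.4.3. Non-centered Features

If the columns of $Z$ have a common law, then $\mathbb EA=\mu\mathbf 1^\top$ and $\mathbb E\hat A=\hat\mu\mathbf 1^\top$. Assumption 3 holds when $\|\hat\mu\|\le\lambda\|\mu\|$, even though these spikes can have norm of order $\sqrt n$.

## 3. Related Work

### 3.1. Dyson Equation and Linearizations

The link between linearizations and free models comes from [2], and the solution theory of the regularized equation from [3]. For polynomials in Wigner matrices, the equation reduces to one of fixed size [4]. The framework for correlated linearizations, and the linearization used in Section 6, are from [1].

The factorization in Lemma 4.1 is Lehner's [5]. The closest precedent for Theorem 2.1(a) is [6, Lemma D.1], which characterizes spectral gaps through the limit of $\Im M/\eta$ as $\eta\downarrow0$. We need a test at one positive $\eta$, with constants independent of the dimension and the mean. For Gaussian matrices, gaps can also be transferred to the free model by the two-sided bounds of [7], which contain logarithms of the dimension.

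### 3.2. Gaussian Equivalence

We use the comparison between Gaussian matrices and free models from [8]. Brailovskaya and van Handel [9] compare sums of independent matrices with Gaussian ones when the summands have small operator norm, and [10] treats Markovian dependence. Other results for dependent entries use decay of correlations or a random field structure [11–13]. In (A1), the contribution of one block may have operator norm of order one, and the dependence between blocks is limited only by $\|\Sigma\|$.

Our interpolation is a semigroup version of the martingale embedding used in [14]. Integrating by parts twice follows Chatterjee's second-order Poincaré method [15]. The step that makes large blocks possible is Lemma 5.1.

### 3.3. Test Error of Random Features

The formula in Section 2.4.1 was conjectured in [16]. Non-asymptotic equivalents are available when the samples are independent [17, 18]. For independent columns with dependent coordinates, anisotropic laws now hold down to optimal local scales [19, 20]. These results are finer than ours in their settings, but they need independent rows or columns. To our knowledge, Theorem 2.5 is the first such formula for nonlinear features on fixed data with general correlations between neurons.

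## 4. Properties of the Dyson Equation

### 4.1. A Dimension-Free Resolvent Bound

**Lemma 4.1.** *Let $\mathbf L$ be a free model with $\|\mathcal S(I)\|\le s$. Let $\eta>0$ and $N=\mathcal E(\mathbf L-i\eta)^{-1}$. If $\|\Im N\|\le K\eta$, then*
$$\|(\mathbf L-i\eta)^{-1}\|\le4\sqrt K(1+sK)^{5/2}.$$

*Proof.* Let $\mathbf c=\sum_iC_i\otimes l_i$. Then $\mathbf c^*Y\mathbf c=\mathcal S(Y)$ for every matrix $Y$. By (P1), $N^{-1}=\mathbb EL-i\eta-\mathcal S(N)$, so
$$\mathbf L-i\eta=(1+\mathbf c^*N)N^{-1}(1+N\mathbf c).\tag{4.1}$$
Put $W=\Im N/\eta$, $V=I+\mathcal S(W)$ and $\nu=1+sK$. Then $I\preceq V\preceq\nu I$. Since $\Im(N^{-1})=-\eta V$,
$$W=N^*VN=NVN^*.$$
Define $T_1=V^{1/2}N\mathbf cV^{-1/2}$ and $T_2=V^{1/2}N^*\mathbf cV^{-1/2}$. For $j=1,2$,
$$T_j^*T_j=V^{-1/2}\mathcal S(W)V^{-1/2}=I-V^{-1}.$$
Hence $\|T_j\|\le1-1/(2\nu)$ and $\|(1+T_j)^{-1}\|\le2\nu$. Inverting (4.1) gives
$$(\mathbf L-i\eta)^{-1}=V^{-1/2}(1+T_1)^{-1}\,V^{1/2}NV^{1/2}\,(1+T_2^*)^{-1}V^{-1/2}.$$
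As $\|V^{1/2}N\|^2=\|W\|\le K$, the norm is at most $4\nu^2\sqrt{K\nu}$. ∎

### 4.2. Proof of Theorem 2.1

The value of $\|\mathcal S(I)\|$ is the same for $L$ and $L^z$. Also, (2.2) is equivalent to $\operatorname{dist}(0,\operatorname{sp}\mathbf L^z)\ge1/\kappa$. Under the hypothesis of (a), Lemma 4.1 gives $\operatorname{dist}(i\eta,\operatorname{sp}\mathbf L^z)\ge2/\kappa$. Since $\eta\le1/\kappa$, this proves (a).

The first claim in (b) follows from $\Im N(\eta)=\eta\,\mathcal E((\mathbf L^z)^2+\eta^2)^{-1}$. Now let $T=\mathbf L-z\Lambda$ and $\mathbf G_\tau=(T-i\tau)^{-1}$. Since $\Im T\preceq0$,
$$(T-i\tau)^*(T-i\tau)=T^*T-2\tau\Im T+\tau^2\succeq T^*T.$$
Thus $\|\mathbf G_\tau\|\le\kappa$ and $\|\mathbf G_\tau-\mathbf G_0\|\le\kappa^2\tau$. Applying $\mathcal E$ gives the first two bounds.

The function $\Omega\mapsto\mathcal E(\mathbf L-\Omega)^{-1}$ is analytic on a ball of matrices around $z\Lambda+i\tau I$. This ball meets the open set $\{\Im\Omega\succ0\}$, where the function solves the Dyson equation. It therefore solves it on the whole ball, which gives (2.1). Differentiating in a direction $R$ yields
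$$\mathcal L_\tau\big(\mathcal E[\mathbf G_\tau R\mathbf G_\tau]\big)=M^{(\tau)}RM^{(\tau)}.\tag{4.2}$$
Consequently $\mathcal L_\tau\big(R+\mathcal E[\mathbf G_\tau\mathcal S(R)\mathbf G_\tau]\big)=R$. So $\mathcal L_\tau$ is onto, hence invertible. Since $\|\mathcal S\|=\|\mathbf c\|^2\le s$, its inverse has norm at most $1+s\kappa^2$. ∎

### 4.3. Proof of Corollary 2.2

Here constants may depend on $z$ and on the assumed bounds. Let $\omega=\|\mathcal S-\mathcal S_{\rm r}\|$. The lower-right block of $(\mathcal S-\mathcal S_{\rm r})(I-\Lambda)$ is $\mathbb E\mathring Q^2$. The Fock representation then gives
$$\|\mathbf Q-\mathbb EQ\|\le2\|\mathbb E\mathring Q^2\|^{1/2}\le2\sqrt\omega .$$
So $\mathbf Q^{-1}$ is bounded for large $\ell$, and $\mathbf L$ is bounded by (2.3). The Schur complement of $\mathbf Q$ in $\mathbf L-z\Lambda$ has imaginary part $-\Im z$. Block inversion now proves (2.2) with bounded $\kappa$.

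Let $\Delta=M_{\rm r}^{(\tau)}-M^{(\tau)}$. Subtracting the two regularized equations gives
$$\mathcal L_\tau(\Delta)=M^{(\tau)}\mathcal S(\Delta)\Delta-M^{(\tau)}(\mathcal S-\mathcal S_{\rm r})(M_{\rm r}^{(\tau)})M_{\rm r}^{(\tau)}.$$
By Theorem 2.1(b), $\|\Delta\|\le C(\|\Delta\|^2+\omega)$ uniformly in $\tau$. When $4C^2\omega<1$, this excludes $2C\omega<\|\Delta\|\le1/(2C)$.

By [1, Section 4], $M_{\rm r}^{(\tau)}$ is continuous in $\tau$, has norm at most $1/\tau$, and has $M_{\rm r}$ as a limit point when $\tau\downarrow0$. Thus $\Delta\to0$ as $\tau\to\infty$, and continuity forces $\|\Delta\|\le2C\omega$ for all $\tau>0$. It follows that $\|M_{\rm r}-M\|\le2C\omega$ and $\|M_{\rm r}^{(\tau)}-M_{\rm r}\|\le\kappa^2\tau+4C\omega$. ∎

## 5. Proof of the Global Anisotropic Law

Let $I_j$ be the set of coordinates in the $j$th block. We extend $\mathcal A$ complex-linearly. This preserves its norm because it is Hermitian on real vectors.

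### 5.1. A Trilinear Estimate

Call $\theta\in\mathbb R^{k\times k\times k}$ *normalized* if contracting any one of its indices with a complex unit vector gives a matrix of Frobenius norm at most one. This property is preserved by permuting the indices.

**Lemma 5.1.** *Let $\theta$ be normalized, and let $B_1,\dots,B_k\in\mathbb C^{\ell\times\ell}$ satisfy $\|\sum_bx_bB_b\|_F\le\|x\|$ for all $x\in\mathbb C^k$. For $P\in\mathbb C^{k\times\ell}$ and $Q\in\mathbb C^{\ell\times k}$, put*
$$\Theta(P,Q)=\sum_{a,b,c}\theta_{abc}(PB_bQ)_{ac}.$$
*Then*
$$|\Theta(P,Q)|\le\min\{\|P\|_*,\sqrt k\|P\|\}\,\|Q\|_F,\tag{5.1}$$
*and the same holds with $P$ and $Q$ exchanged on the right side. Moreover,*
$$|\Theta(P,Q)|\le2k^{1/4}\|P\|_F\|Q\|_F.\tag{5.2}$$

*Proof.* First let $P=yx^\top$ with unit vectors $x,y$. For each column $Q_c$ of $Q$, duality gives $\sum_b|x^\top B_bQ_c|^2\le\|Q_c\|^2$. By Cauchy–Schwarz,
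$$|\Theta(P,Q)|=\Big|\sum_{b,c}\Big(\sum_ay_a\theta_{abc}\Big)x^\top B_bQ_c\Big|\le\|Q\|_F.$$
The singular value decomposition of a general $P$ gives the nuclear norm bound.

Next let $\theta_b=(\theta_{abc})_{a,c}$. Since $\|B_b\|_F\le1$,
$$|\Theta(P,Q)|=\Big|\sum_b\operatorname{tr}(PB_bQ\theta_b^\top)\Big|\le\sqrt k\,\|P\|\Big(\sum_b\|Q\theta_b^\top\|_F^2\Big)^{1/2}.$$
Contracting the third index of $\theta$ with each row of $Q$ bounds the last sum by $\|Q\|_F^2$. This proves (5.1), and transposition gives the exchanged version.

For (5.2), write $P=P'+P''$, where $P'$ keeps the singular values larger than $k^{-1/4}\|P\|_F$. Both $\|P'\|_*$ and $\sqrt k\|P''\|$ are at most $k^{1/4}\|P\|_F$. Apply (5.1) to each part. ∎

Fix unit vectors $u,w$ and $\zeta\notin\mathbb R$, and let $\eta=|\Im\zeta|$. For $x\in\mathbb R^{qk}$, define
$$G(x)=(\mathbb EL+\ell^{-1/2}\mathcal A(x)-\zeta)^{-1},\qquad f(x)=u^*G(x)w.$$
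The function $f$ and all its derivatives are bounded.

**Lemma 5.2.** *Let $\theta^1,\dots,\theta^q$ be normalized, and let $R,R'$ be real $qk\times qk$ matrices of norm at most $\lambda$. At every point,*
$$\Big|\sum_j\sum_{a,b,c\in I_j}\theta^j_{abc}\,\mathrm D^3f[e_a,Re_b,R'e_c]\Big|\le C\varepsilon\eta^{-4}.$$

*Proof.* The third derivative is a sum of six terms, one for each ordering of the directions. Let $G_0=\eta G$, which is a contraction. After permuting the indices of the tensors, each term equals $-\lambda^5\ell^{-3/2}\eta^{-4}$ times
$$S=\sum_j\sum_{a,b,c\in I_j}\theta^j_{abc}\,u^*G_0\mathcal B_1(e_a)G_0\mathcal B_2(e_b)G_0\mathcal B_3(e_c)G_0w.$$
Here $\mathcal B_1,\mathcal B_2,\mathcal B_3$ are $\mathcal A/\lambda$, $\mathcal AR/\lambda^2$ and $\mathcal AR'/\lambda^2$ in some order. Each is a contraction into the Frobenius norm. It suffices to show that $|S|\le C\varepsilon\ell^{3/2}$.

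Let $P$ have rows $u^*G_0\mathcal B_1(e_a)G_0$, and let $Q$ have columns $G_0\mathcal B_3(e_c)G_0w$. Both are contractions of rank at most $\ell$. Their restrictions $P_j,Q_j$ to the indices in $I_j$ therefore satisfy
$$\sum_j\|P_j\|_F^2\le\ell,\qquad\sum_j\|Q_j\|_F^2\le\ell.\tag{5.3}$$
We have $S=\sum_j\Theta_j(P_j,Q_j)$, where $\Theta_j$ is formed from $\theta^j$ and $B_b=\mathcal B_2(e_b)$. By (5.2) and (5.3), $|S|\le2k^{1/4}\ell$. This proves the general case.

Under (A3), for $a\in I_j$,
$$\mathcal A(e_a)=\Pi_j\mathcal A(e_a)+(I-\Pi_j)\mathcal A(e_a)\Pi_j.\tag{5.4}$$
Suppose $\mathcal B_1=\mathcal A/\lambda$. Then (5.4) splits $P_j=P_j'+P_j''$, where $\|P_j'\|\le\|u^*G_0\Pi_j\|$ and $\|P_j''\|_*\le\operatorname{rank}\Pi_j$. Hence $\sum_j\|P_j'\|^2\le1$ and $\sum_j\|P_j''\|_*^2\le\lambda\ell$. By (5.1) and (5.3),
$$|S|\le\sqrt{k\ell}+\sqrt\lambda\,\ell.$$
The case $\mathcal B_3=\mathcal A/\lambda$ is symmetric. If $\mathcal B_2=\mathcal A/\lambda$, then (5.4) gives
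$$\Theta_j(P_j,Q_j)=\Theta_j(P_j\Pi_j,Q_j)+\Theta_j(P_j(I-\Pi_j),\Pi_jQ_j).$$
Each term has an argument of rank at most $\lambda$. The nuclear norm bound and (5.3) give $|S|\le2\sqrt\lambda\,\ell$. ∎

### 5.2. Comparison with the Free Model

For $g\sim\mathcal N(0,I_k)$, write $\psi^t(x)=\mathbb E\psi(e^{-t}x+\sqrt{1-e^{-2t}}g)$. Set $b(t)=e^{-2t}/\sqrt{1-e^{-2t}}$, and note that $\int_0^\infty b(t)\,dt=1$.

**Lemma 5.3.** *If $\psi:\mathbb R^k\to\mathbb R^k$ is $1$-Lipschitz and $t>0$, then $\|\mathrm D\psi^t\|\le e^{-t}$, and the tensor $b(t)^{-1}(\partial_b\partial_c\psi^t_a)$ is normalized at every point.*

*Proof.* Let $J=\mathrm D\psi(e^{-t}x+\sqrt{1-e^{-2t}}g)$, which is almost surely defined and is a contraction. Then $\mathrm D\psi^t=e^{-t}\mathbb EJ$ and $\partial_b\partial_c\psi_a^t=b(t)\mathbb E[J_{ab}g_c]$. The $g_c$ are orthonormal in $L^2$. For a unit vector $y$, Bessel's inequality gives
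$$\sum_{b,c}|\mathbb E[(J^\top y)_bg_c]|^2\le\mathbb E\|J^\top y\|^2\le1.$$
This handles the index $a$. Using $Jy$ handles the index $b$, and the tensor is symmetric in $b,c$. ∎

**Proposition 5.4.** *Under (A1), for all $\zeta\notin\mathbb R$ and $\eta=|\Im\zeta|$,*
$$\|\mathbb E(L-\zeta)^{-1}-\mathcal E(\mathbf L-\zeta)^{-1}\|\le C\varepsilon(\eta^{-4}+\eta^{-5}).$$

*Proof.* Let $\Psi^t(x)=(\psi_j^t(x_j))_{j\le q}$. Let $J_t$ be its Jacobian, and put $T_t=J_t\Sigma J_t^\top$. The Jacobian is block diagonal, so $\|J_t\|\le e^{-t}$. For $t>0$, all spatial derivatives of $\Psi^t$ are bounded, locally uniformly in $t$. This justifies the differentiations below.

The Hessian of each coordinate $\Psi_a^t$ is supported in one diagonal block, where $\Sigma$ is the identity. The Ornstein–Uhlenbeck equation can therefore be written as
$$\partial_t\Psi_a^t=\operatorname{tr}(\Sigma\nabla^2\Psi_a^t)-x\cdot\nabla\Psi_a^t.$$
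For smooth $h$ with bounded gradient, Gaussian integration by parts gives
$$\mathbb E[h(\xi)\,\partial_t\Psi_a^t(\xi)]=-\mathbb E[\nabla h(\xi)^\top\Sigma\nabla\Psi_a^t(\xi)].\tag{5.5}$$
In particular, $\frac d{dt}\operatorname{Cov}(\Psi^t(\xi))=-2\mathbb ET_t(\xi)$. Since $\Psi^t(\xi)\to0$ in $L^2$ as $t\to\infty$,
$$\operatorname{Cov}(\Psi^0(\xi))=2\int_0^\infty\mathbb ET_t(\xi)\,dt\preceq\lambda I.\tag{5.6}$$

Let $\gamma_t$ be a centered Gaussian vector, independent of $\xi$, with covariance $2\int_0^t\mathbb ET_r(\xi)\,dr$. Define
$$\phi(t)=\mathbb Ef(\Psi^t(\xi)+\gamma_t).$$
This function is continuous on $[0,\infty]$, and $\phi(0)=u^*\mathbb E(L-\zeta)^{-1}w$. By (5.6), $\phi(\infty)$ is the same quantity for the Gaussian matrix $L_{\rm G}$ with the mean and covariance of $L$.

Apply (5.5) to the first summand and the heat equation to the second. With derivatives of $f$ evaluated at $\Psi^t(\xi)+\gamma_t$,
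$$\phi'(t)=-\sum_{a,a'}\mathbb E\big[(T_t(\xi)-\mathbb ET_t(\xi))_{aa'}\,\partial_a\partial_{a'}f\big].$$
Conditionally on $\gamma_t$, each summand is a covariance, to which we apply (P4). We have
$$\partial_c(T_t)_{aa'}=\sum_b\partial_b\partial_c\Psi_a^t\,(J_t\Sigma)_{a'b}+(a\leftrightarrow a'),$$
$$\big(\Sigma\nabla_\xi\,\partial_a\partial_{a'}f\big)_c=\mathrm D^3f[e_a,e_{a'},J_t(\xi)\Sigma e_c].$$
The derivative $\partial_b\partial_c\Psi_a^t$ vanishes unless $a,b,c$ lie in one block. Hence
$$\phi'(t)=-2\int_0^1\mathbb E\sum_j\sum_{a,b,c\in I_j}\partial_b\partial_c\Psi_a^t(\xi^\rho)\;\mathrm D^3f\big[e_a,J_t(\xi^\rho)\Sigma e_b,J_t(\xi)\Sigma e_c\big]\,d\rho.$$
Lemmas 5.2 and 5.3 apply to every realization and give $|\phi'(t)|\le C\varepsilon\eta^{-4}b(t)$. Integrating in $t$ and taking the supremum over $u,w$,
$$\|\mathbb E(L-\zeta)^{-1}-\mathbb E(L_{\rm G}-\zeta)^{-1}\|\le C\varepsilon\eta^{-4}.$$

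By (5.6), the parameter $v$ of (P2) satisfies $v^2\le\lambda^3/\ell$. Also,
$$\|\mathcal S(I)\|=\sup_{\|u\|=1}\sum_{a=1}^\ell\mathbb E|e_a^*\mathring Lu|^2\le\ell v^2\le\lambda^3.\tag{5.7}$$
By (P2), replacing $L_{\rm G}$ with $\mathbf L$ costs at most $\lambda^6\ell^{-1}\eta^{-5}$. ∎

### 5.3. Stability

We now prove Theorem 2.3. Write $\xi=\Sigma^{1/2}g$ with $g$ standard Gaussian. The map $g\mapsto L$ is $\lambda^{3/2}\ell^{-1/2}$-Lipschitz into the Frobenius norm. The least singular value of $L-z\Lambda$ has the same Lipschitz constant. By (A2) and (P3), the event
$$\mathcal G=\{\operatorname{dist}(0,\operatorname{sp}L^z)\ge1/(2\lambda)\}$$
has probability at least $1-e^{-\ell/(8\lambda^5)}$.

The matrix $L^z$ satisfies (A1) with $2\ell$ and $2\lambda$ in place of $\ell$ and $\lambda$. If $L$ satisfies (A3), so does $L^z$, with projections $\Pi_j\oplus\Pi_j$. Thus Proposition 5.4 applies to $L^z$.

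Take $K=5\lambda^2$ and $s=\lambda^3$, as permitted by (5.7). Let $\kappa$ be as in Theorem 2.1(a), and put $\eta=1/\kappa$. Then
$$\|\Im N(\eta)\|\le\eta\,\mathbb E\|((L^z)^2+\eta^2)^{-1}\|+C\varepsilon\le4\lambda^2\eta+\kappa e^{-\ell/(8\lambda^5)}+C\varepsilon.$$
Since $\varepsilon\ge\ell^{-1/2}$, the right side is at most $K\eta$ when $\varepsilon\le c$. Theorem 2.1 gives (2.2) and the assertions about $M$.

### 5.4. Removing the Regularization and Concentration

Choose a smooth real function $F$, depending only on $\lambda$, with $F(x)=1/x$ for $|x|\ge1/\kappa$. Then $F(\mathbf L^z)=(\mathbf L^z)^{-1}$. Since $\kappa\ge2\lambda$, we also have $F(L^z)=(L^z)^{-1}$ on $\mathcal G$. Taking lower-left blocks,
$$\mathcal EF(\mathbf L^z)_{21}=M,\qquad F(L^z)_{21}=(L-z\Lambda)^{-1}\ \text{ on }\mathcal G.$$

The function $h(x)=F(x)-(x-i)^{-1}$ and all its derivatives are integrable. Represent $h$ by (P5), and apply Proposition 5.4 under the integral and at $\zeta=i$. The factor $|\Im\zeta|^5$ in (P5) cancels the singularity, so
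$$\|\mathbb EF(L^z)-\mathcal EF(\mathbf L^z)\|\le C\varepsilon.$$
Hence $|\mathbb E\operatorname{tr}UF(L^z)_{21}-\operatorname{tr}UM|\le C\varepsilon$.

By (P6) and $\|U\|_F\le1$, the map $g\mapsto\operatorname{tr}UF(L^z)_{21}$ is $C\ell^{-1/2}$-Lipschitz. Applying (P3) to its real and imaginary parts shows that it is within $Ct\ell^{-1/2}$ of its mean with probability at least $1-4e^{-t^2}$. Intersecting with $\mathcal G$ completes the proof. ∎

## 6. Proof of the Deterministic Equivalent for Random Features

### 6.1. The Deterministic Equations

With $T=(A^\top A+\delta)^{-1/2}$,
$$H^{-1}=\begin{bmatrix}(AA^\top+\delta)^{-1}&AT^2\\T^2A^\top&-\delta T^2\end{bmatrix}.\tag{6.1}$$
The same formula, with adjoints, inverts $\mathbf H$. By Theorem 2.1(b) with $z=0$, the Hermitian matrix $M_H=\mathcal E\mathbf H^{-1}$ solves (2.4). Its diagonal blocks have the required signs.

For uniqueness, let $\mathsf J=\mathrm{diag}(I,-I)$ and $\Xi=-i\mathsf J\mathring H$, which is Hermitian. If $R$ is any Hermitian solution of (2.4) with these signs, then $N=iR\mathsf J$ satisfies
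$$\big(-i\mathsf J\,\mathbb EH-\mathbb E[\Xi N\Xi]\big)N=I,\qquad\Im N=\mathrm{diag}(R_{11},-R_{22})\succ0.$$
Since $\Im(-i\mathsf J\,\mathbb EH)=-\mathrm{diag}(\delta I,I)$, uniqueness follows from (P1). The entrywise conjugate of $M_H$ is another such solution, so $M_H$ is real. Equation (2.5) has a unique solution because the stability operator of $H$ is invertible.

### 6.2. First Deterministic Equivalent

We use the linearization of [1], written in three blocks:
$$L=\begin{bmatrix}H&0&B^\top\\0&0&-I\\B&-I&0\end{bmatrix},\qquad L^{-1}=\begin{bmatrix}H^{-1}&H^{-1}B^\top&0\\BH^{-1}&BH^{-1}B^\top&-I\\0&-I&0\end{bmatrix}.\tag{6.2}$$
Its size satisfies $\ell\asymp n$. With $\Pi=\mathrm{diag}(0,I,0)$,
$$E_{\rm test}=\|\hat y\|^2-2\hat y^\top(L^{-1})_{21}\tilde y+\tilde y^\top(L^{-1}\Pi L^{-1})_{11}\tilde y.\tag{6.3}$$

To check (A1), write the $j$th column of $Z$ as $\mathbb Ez_j+\operatorname{Cov}(z_j)^{1/2}\xi_j$. Each $\xi_j$ is standard Gaussian, and $\|\operatorname{Cov}\xi\|\le\lambda^2$. The centered $j$th columns of $\sqrt nA$ and $\sqrt n\hat A$ are $C$-Lipschitz functions of $\xi_j$. They enter $L$ only in row and column $n_{\rm train}+j$. After enlarging $\lambda$, conditions (A1) and (A3) hold with $q=d$ and $k=\max(n_0,n_{\rm train}+n_{\rm test})$. Thus
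$$\varepsilon\le C(n^{-1/2}+\sqrt{n_0}/n).$$

To check (A2), apply (P3) to $u^\top\mathring Lu$ for $u$ in a $1/4$-net of the unit sphere with at most $9^\ell$ points. This gives $\|\mathring L\|\le C$ with probability at least $1/2$. On that event, Assumption 3 implies $\|\hat Aw\|\le C(\|Aw\|+\|w\|)$ for all $w$. Hence $T$, $AT$ and $\hat AT$ have norm at most $C$. By (6.1) and (6.2), $\|L^{-1}\|\le C$.

Theorem 2.3 with $z=0$ now approximates $L^{-1}$ by $M=\mathcal E\mathbf L^{-1}$. Formula (6.2) also holds for the free model, so $M_{11}=M_H$ and $M_{13}=0$, $M_{31}=0$. Every matrix in the range of $\mathcal S$ has zero second block row and column. The $(3,1)$ block of (2.1) therefore reads
$$\big(\mathbb EB-\mathbb E[\mathring BM_H\mathring H]\big)M_H-M_{21}=0.$$
Thus $M_{21}=\Gamma$ and $M_{12}=\Gamma^\top$.

### 6.3. Second Deterministic Equivalent

Consider
$$L_2=\begin{bmatrix}-\Pi&L\\L&0\end{bmatrix},\qquad L_2^{-1}=\begin{bmatrix}0&L^{-1}\\L^{-1}&L^{-1}\Pi L^{-1}\end{bmatrix}.$$
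This matrix inherits (A1)–(A3) with a larger constant. Theorem 2.3 therefore approximates $L^{-1}\Pi L^{-1}$ by $M'=\mathcal E[\mathbf L^{-1}\Pi\mathbf L^{-1}]$.

By (6.2), $M'_{13}=-\Gamma^\top$, $M'_{31}=-\Gamma$ and $M'_{33}=I$. Put $Y'=M'_{11}-\Gamma^\top\Gamma$. Then
$$\mathcal S(M')_{11}=\mathbb E\big[\mathring HM'_{11}\mathring H-\mathring H\Gamma^\top\mathring B-\mathring B^\top\Gamma\mathring H+\mathring B^\top\mathring B\big]=\mathcal S_H(Y')+\mathbb E[D^\top D].$$
By (4.2), $M'=M(\Pi+\mathcal S(M'))M$. Its $(1,1)$ block is
$$M'_{11}=\Gamma^\top\Gamma+M_H\mathcal S(M')_{11}M_H.$$
So $Y'$ solves (2.5), and $Y'=Y$.

Replacing the two random terms in (6.3) by their equivalents gives
$$\|\hat y\|^2-2\hat y^\top\Gamma\tilde y+\tilde y^\top(\Gamma^\top\Gamma+Y)\tilde y=\|\hat y-\Gamma\tilde y\|^2+\tilde y^\top Y\tilde y.$$
Each replacement is one application of Theorem 2.3 with a rank-one test matrix of bounded norm. A union bound proves Theorem 2.5. ∎

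## 7. Concluding Remarks

For block designs with $k=o(\ell^2)$, a bound on the random pseudo-resolvent with probability one half implies both stability of the Dyson equation and the anisotropic law. The results are global, and they keep a Gaussian source, Lipschitz nonlinearities and a ridge bounded away from zero. We have not obtained local laws under (A1). We also do not know whether the bound on $(\mathbb EQ)^{-1}$ in Corollary 2.2 can be removed under the remaining hypotheses of [1, Theorem 2.2].

## Appendix A. Preliminary Results

**(P1) Free model** ([2, Lemma 5.4], [3, Theorem 2.1]). If $\Im\Omega\succ0$, then $\mathcal E(\mathbf L-\Omega)^{-1}$ is the unique solution of $(\mathbb EL-\mathcal S(M)-\Omega)M=I$ with $\Im M\succ0$.

**(P2) Intrinsic freeness** ([8, Theorem 2.8]). Let $L$ be a Hermitian Gaussian matrix, and put $v^2=\sup_{\|Y\|_F\le1}\mathbb E|\operatorname{tr}\mathring LY|^2$. For $\zeta\notin\mathbb R$,
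$$\|\mathbb E(L-\zeta)^{-1}-\mathcal E(\mathbf L-\zeta)^{-1}\|\le v^2\|\mathcal S(I)\|\,|\Im\zeta|^{-5}.$$

**(P3) Gaussian concentration** ([21]). For a real $\beta$-Lipschitz function of a standard Gaussian vector, a one-sided deviation of size $u$ from its mean, or from a median, has probability at most $e^{-u^2/(2\beta^2)}$.

**(P4) Covariance identity** ([22]). Let $\xi,\xi'\sim\mathcal N(0,\Sigma)$ be independent, and put $\xi^\rho=\rho\xi+\sqrt{1-\rho^2}\,\xi'$. For $C^1$ functions $h_1,h_2$ with bounded gradients,
$$\mathbb E\big[(h_1(\xi)-\mathbb Eh_1(\xi))h_2(\xi)\big]=\int_0^1\mathbb E[\nabla h_1(\xi^\rho)^\top\Sigma\nabla h_2(\xi)]\,d\rho.$$

**(P5) Helffer–Sjöstrand formula** ([23]). Let $h$ be smooth, with $h,\dots,h^{(6)}$ integrable. Let $\chi$ be a fixed smooth cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $\tilde h(a+ib)=\chi(b)\sum_{j\le5}h^{(j)}(a)(ib)^j/j!$. Then
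$$h(x)=\frac1\pi\int_{\mathbb C}\frac{\bar\partial\tilde h(\zeta)}{x-\zeta}\,d^2\zeta,\qquad|\bar\partial\tilde h(a+ib)|\le C|b|^5\mathbf 1_{|b|\le2}\sum_{j\le6}|h^{(j)}(a)|.$$

**(P6) Lipschitz functional calculus.** For Hermitian $Y,Y'$, we have $\|F(Y)-F(Y')\|_F\le\|F'\|_\infty\|Y-Y'\|_F$. This follows by taking matrix entries between eigenbases of $Y$ and $Y'$.

## Appendix B. Proof of Proposition 2.4

Let $x=(x_1,\dots,x_q)$ consist of independent standard Gaussian vectors in $\mathbb R^r$. Put $\mu=\mathbb E\|x_1\|/r$ and
$$Y_j=\frac{x_jx_j^\top}{\|x_j\|}-\mu I_r,\qquad L=\ell^{-1/2}\begin{bmatrix}0&x^\top\\x&\mathrm{diag}(Y_1,\dots,Y_q)\end{bmatrix}.$$
Then $\mathbb EL=0$. With $e=x_j/\|x_j\|$, the derivative of $Y_j$ in a direction $ae+h$, where $h\perp e$, is $aee^\top+he^\top+eh^\top$. So $Y_j$ is $\sqrt2$-Lipschitz into the Frobenius norm. Condition (A1) holds with $\psi_j=\frac12(x_j,Y_j)$ and $\|\mathcal A\|\le2\sqrt2$. Condition (A2) is immediate at $z=i$ and $\Lambda=I$.

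Both $M$ and $-M^*$ solve $(-i-\mathcal S(M))M=I$ and have positive definite imaginary part. By (P1) they are equal, so $\Re M_{11}=0$.

The vector $x_j$ is an eigenvector of $\ell^{-1/2}Y_j$, with eigenvalue $s_j=(\|x_j\|-\mu)/\sqrt\ell$. For $G=(L-i)^{-1}$, the Schur complement formula gives
$$\frac1{G_{11}}=-i-\sum_j\frac{\|x_j\|^2}{\ell}\,\frac{s_j+i}{1+s_j^2}.$$
Since $r/\log\ell\to\infty$, (P3) and a union bound give $\max_j|\|x_j\|/\sqrt r-1|\to0$ in probability. Also $\mu\le r^{-1/2}$. Let $\rho=\sqrt{r/\ell}\le1$. Up to factors $1+o(1)$, the real and imaginary parts of $-1/G_{11}$ are $\rho/(1+\rho^2)$ and $(2+\rho^2)/(1+\rho^2)$. Hence
$$|G_{11}-M_{11}|\ge|\Re G_{11}|=(1+o(1))\frac{\rho}{4+\rho^2}\ge\Big(\frac15-o(1)\Big)k^{1/4}\ell^{-1/2}.\qquad∎$$
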